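# A SHORT PROOF OF THE BALAS–MAZZOLA LINEARIZATION THEOREM

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Mazzola showed that a multilinear inequality in 0-1 variables has the same 0-1 solutions as a system of linear inequalities in the same variables. They gave the system in a basic, a reduced and a strengthened form, and characterized, under a disjointness assumption, when enlarging a cover yields a dominating inequality. We derive these results by keeping track of one number, the amount by which a 0-1 point violates an inequality. One short argument handles the three forms together, and shows that the largest violation in each system equals the violation of the multilinear inequality. The dominance criterion then follows from a subtraction, in a version that needs no disjointness. For the reduced form we correct a definition that is too permissive as printed. For the basic form taken alone, we do not improve on the familiar term-by-term argument.

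## 1. Introduction

Every real function on $\{0,1\}^q$ is a multilinear polynomial [8]. After the constant term is moved to the right, a constraint of a nonlinear 0-1 program therefore reads

$$
(1)\qquad f(x)=\sum_{j\in N}a_j\,p_j(x)\le b,\qquad p_j(x)=\prod_{i\in Q_j}x_i ,
$$

where $N$ is finite, the $Q_j$ are nonempty subsets of $Q=\{1,\dots,q\}$, the $a_j$ are nonzero reals, and $b$ is real.

Such a constraint can be linearized with one new variable per product, as in Fortet [5] and Glover and Woolsey [6], or in the original variables, by the generalized covering inequalities of Granot and Hammer [7]. Balas and Mazzola [1], [2], [3] introduced a richer family of the second kind. For surveys, see [9] and the introduction of [10].

The main result of [1] is that this family is equivalent to (1). It is stated for the whole family (Theorem 8), for a reduced family (Theorem 9), and for a family with strengthened coefficients (Theorem 11). Its proof rests on six earlier theorems (1–4, 6 and 7), which characterize when bounding functions are tight and construct complete sets of them. A separate calculation, in two directions, gives a criterion for dominance within the family (Theorem 13).

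In this paper we prove these four theorems from the definitions. The device is to follow the *amount* of violation. Before strengthening, this amount is additive over the terms, and strengthening does not change it. So no computation with the strengthened coefficients is needed. We also dispense with the characterizations of tightness and with the sequences attached to mappings in [1].

The ingredients are old. The bounds on a single product are those of [5], [6]. The inequalities, the coefficient reduction and the extremal choices made in our proofs all occur in [1]. Moreover, Theorem 8 alone follows quickly by writing each term as a maximum of affine functions and adding; this is, up to sign, the viewpoint of Crama's study [4] of the standard extension of a polynomial. We claim nothing simpler for that part. Our claim concerns the theorem in full, with its reduced and strengthened forms, and the dominance criterion. For these the only earlier proofs we know of are those of Balas and Mazzola. Our comparison and theorem numbers refer to the report [1]; we have not examined the proofs in the journal versions [2], [3].

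Section 2 defines the bounding functions. Section 3 proves the linearization theorem, and Section 4 treats dominance.

## 2. Lower Bounding Affine Functions

Throughout, $x\in\{0,1\}^q$ and $\bar x_i=1-x_i$. Let $N^+$ and $N^-$ index the positive and the negative coefficients of $f$. For $M\subseteq N^+$, write $a(M)=\sum_{j\in M}a_j$ and $Q_M=\bigcup_{j\in M}Q_j$. Let $\Phi$ be the set of mappings $\varphi$ that select an index $\varphi(j)\in Q_j$ for each $j\in N^-$, and let $Q_\varphi$ be the image of $\varphi$. If $N^-=\emptyset$, then $\Phi$ consists of the empty mapping.

The number of zero factors in term $j$ is
$$z_j(x)=\sum_{i\in Q_j}\bar x_i .$$
For $M\subseteq N^+$ and $\varphi\in\Phi$, define the affine function

$$
(2)\qquad v_{M,\varphi}(x)=\sum_{j\in M}a_j\bigl(1-z_j(x)\bigr)+\sum_{j\in N^-}a_j\,x_{\varphi(j)}-b .
$$

The two sums are the functions $g_M$ and $h^-_\varphi$ of [1].

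**Remark 1.** $v_{M,\varphi}(x)\le f(x)-b$.

*Proof.* Compare term by term, using $1-z_j\le p_j$ for $j\in M$, $\;0\le p_j$ for $j\in N^+\setminus M$, and $x_{\varphi(j)}\ge p_j$ for $j\in N^-$. ‖

## 3. Linearizing a Multilinear Inequality

The *violation* of an inequality at $x$ is the amount by which it fails there, or $0$ if it holds. The violation of a system is the largest violation of its members, or $0$ if it has none.

Call $M\subseteq N^+$ a *cover* if $\alpha_0^M:=a(M)-b>0$. A cover $M$ and a mapping $\varphi\in\Phi$ define the linear inequality

$$
L(M,\varphi):\qquad v_{M,\varphi}(x)\le 0 .
$$

Collecting terms, we can write it as

$$
(3)\qquad \sum_{i\in Q_M}\Bigl(\sum_{j\in M:\ i\in Q_j}a_j\Bigr)\bar x_i+\sum_{i\in Q_\varphi}\Bigl(\sum_{j\in N^-:\ \varphi(j)=i}|a_j|\Bigr)x_i\ \ge\ \alpha_0^M .
$$

Its strengthened form is obtained by lowering to $\alpha_0^M$ each coefficient that exceeds $\alpha_0^M$. We denote the result by

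$$
K(M,\varphi):\qquad \sum_{i\in Q_M}\alpha_i^M\bar x_i+\sum_{i\in Q_\varphi}\beta_i^M x_i\ \ge\ \alpha_0^M .
$$

**Remark 2.** At every 0-1 point, $L(M,\varphi)$ and $K(M,\varphi)$ have the same violation.

*Proof.* All coefficients are positive. If a lowered coefficient multiplies a literal equal to $1$, both inequalities hold. Otherwise the left sides of (3) and $K(M,\varphi)$ agree. ‖

The reduced system requires two more definitions. The *extension* of a cover $M$ is
$$E(M)=\{j\in N^+ : |Q_j\setminus Q_M|\le 1\}.$$
It contains $M$, and so is a cover.

A set $P$ of orderings of $Q$ is *representative* if every subset of $Q$ is an initial segment of some member of $P$. An ordering induces the mapping that selects the first element of each $Q_j$, $j\in N^-$. Fix any representative $P$, and let $\Psi\subseteq\Phi$ be the set of mappings it induces.

**Theorem 1.** *At every $x\in\{0,1\}^q$, each of the following systems has violation $\max\{0,f(x)-b\}$:*

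(a) $L(M,\varphi)$, *for all covers $M$ and all $\varphi\in\Phi$;*

(b) $L(E(M),\varphi)$, *for all covers $M$ and all $\varphi\in\Psi$;*

(c) *either of these systems with $K$ in place of $L$.*

*In particular, each has the same 0-1 solutions as* (1).

*Proof.* By Remarks 1 and 2, no violation exceeds $\max\{0,f(x)-b\}$. Since (b) is part of (a), and Remark 2 takes care of (c), it suffices to attain this bound in (b) when $f(x)>b$.

Let $M=\{j\in N^+: p_j(x)=1\}$. It is a cover, because $a(M)\ge f(x)>b$. All variables indexed by $Q_M$ equal $1$, so each $j\in E(M)\setminus M$ has exactly one zero factor and contributes $0$ to (2).

Let $\varphi\in\Psi$ come from an ordering that lists the zeros of $x$ first. The first factor of a product then equals the product, so $x_{\varphi(j)}=p_j(x)$ for all $j\in N^-$. Hence
$$v_{E(M),\varphi}(x)=a(M)+\sum_{j\in N^-}a_jp_j(x)-b=f(x)-b.\qquad ‖$$

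Parts (a), (b) and (c) give Theorems 8, 9 and 11 of [1], respectively.

**Example 1.** The inequality
$$5x_1x_2+4x_2x_3+3x_3x_4x_5-2x_1x_4\le 4,$$
with terms numbered from the left, has violation $1$ at $x=(1,1,0,0,1)$. The proof takes $M=\{1\}$, $E(M)=\{1,2\}$ and $\varphi(4)=4$. The inequalities $L(E(M),\varphi)$ and $K(E(M),\varphi)$ are
$$5x_1+9x_2+4x_3-2x_4\le 13\qquad\text{and}\qquad 5\bar x_1+5\bar x_2+4\bar x_3+2x_4\ge 5 ,$$
and both have violation $1$ at $x$. ‖

The statement of Theorem 9 in [1] needs two corrections. The minus sign before $h^-_\varphi$ in its formula (21) should be a plus, as its proof shows. Also, a mapping is allowed there to represent an ordering whenever the sequence attached to the mapping is merely a subsequence of the ordering. This is too permissive. For $-x_1x_2\le-1$, the mapping that selects $x_1$ would represent every ordering, yet the resulting system $x_1\ge1$ admits $(1,0)$.

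Our definition of $\Psi$ is the one applied in Example 4 of [1], and it loses no generality. The proof above uses only that, for each $x$, some $\varphi\in\Psi$ has $x_{\varphi(j)}=p_j(x)$ for all $j\in N^-$. This is exactly the completeness asserted in Theorem 4 of [1], so our proof applies under every reading that makes that theorem true.

Next we locate the inequalities of Granot and Hammer in the family. Call a cover $M$ *tight* if $|a_j|\ge\alpha_0^M$ for all $j\in M\cup N^-$. In the language of [1], this says that $M\cup N^-$ is a minimal cover for (1).

**Remark 3.** If $M$ is tight, then $K(M,\varphi)$ is $\alpha_0^M$ times the generalized covering inequality
$$
(4)\qquad \sum_{i\in Q_M}\bar x_i+\sum_{i\in Q_\varphi}x_i\ge 1 .
$$

*Proof.* Each coefficient of (3) is a nonempty sum of numbers $|a_j|\ge\alpha_0^M$. ‖

For a minimal cover that omits some negative terms, first relax (1) by replacing each omitted negative term with the constant $a_j$, and then apply Remark 3.

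## 4. Dominance Between the Linear Inequalities

One inequality *c-dominates* another if every 0-1 solution of the first satisfies the second. It does so *strictly* if the converse fails.

Fix a cover $M$, a mapping $\varphi\in\Phi$ and a set $S\subseteq N^+\setminus M$. Put $R=M\cup S$ and $W=Q_M\cup Q_\varphi$. For $T\subseteq W$ define, as in [1],
$$
I(T)=(T\cap Q_M)\cup(Q_S\setminus Q_M),\qquad
\Delta(T)=\alpha_0^M-\sum_{i\in T\cap Q_M}\alpha_i^M-\sum_{i\in T\cap Q_\varphi}\beta_i^M .
$$

**Theorem 2.** *$K(R,\varphi)$ c-dominates $K(M,\varphi)$ if and only if*
$$
(5)\qquad \sum_{j\in S}a_j\bigl(z_j(x)-1\bigr)<v_{M,\varphi}(x)
$$
*for every 0-1 point $x$ that vanishes outside $W$ and has $v_{M,\varphi}(x)>0$. When $Q_R\cap Q_\varphi=\emptyset$, this condition reads*
$$
(6)\qquad \sum_{j\in S}a_j\bigl(|I(T)\cap Q_j|-1\bigr)<\Delta(T)\quad\text{for all }T\subseteq W\text{ with }\Delta(T)>0 .
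$$

*Proof.* By Remark 2, c-dominance means that $v_{M,\varphi}(x)>0$ implies $v_{R,\varphi}(x)>0$. By (2), the latter inequality is (5). Setting the variables outside $W$ to zero leaves the right side of (5) unchanged and cannot decrease the left side. So only points vanishing outside $W$ need be tested.

If $Q_R\cap Q_\varphi=\emptyset$, these points correspond bijectively to the subsets of $W$, by
$$T=\{i\in Q_M:x_i=0\}\cup\{i\in Q_\varphi:x_i=1\}.$$
The zeros of $x$ in $Q_R$ form $I(T)$, so $z_j(x)=|I(T)\cap Q_j|$ for $j\in S$. Finally, $\Delta(T)$ is the right side of $K(M,\varphi)$ minus its left side. By Remark 2, $\Delta(T)$ and $v_{M,\varphi}(x)$ are equal whenever either is positive. ‖

Criterion (6) is Theorem 13 of [1]. That theorem writes $\beta_i$ without a superscript in both inequalities. Keeping $\beta_i^M$ in $K(R,\varphi)$ would not affect the result, since $\beta_i^Mx_i=\beta_i^Rx_i$ at every 0-1 point violating $K(M,\varphi)$.

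The test used in the algorithm of [1] is now a special case.

**Corollary 2.1.** *Let $M$ be tight and $Q_R\cap Q_\varphi=\emptyset$. Then $K(R,\varphi)$ c-dominates* (4) *if and only if*
$$
(7)\qquad \sum_{j\in S}a_j\bigl(|Q_j\setminus Q_M|-1\bigr)<\alpha_0^M ,
$$
*which always holds when $S\subseteq E(M)$. The dominance is strict if and only if, in addition, some literal of* (4) *has a coefficient smaller than $\alpha_0^R$ in $K(R,\varphi)$.*

*Proof.* By Remark 3, only $T=\emptyset$ has $\Delta(T)>0$, so (6) becomes (7). If $S\subseteq E(M)$, the left side of (7) is at most $0$.

If every literal of (4) has coefficient $\alpha_0^R$, then (4) implies $K(R,\varphi)$. If one has a smaller coefficient, set it to $1$ and all other literals of $K(R,\varphi)$ to $0$, which disjointness permits. This point satisfies (4) and violates $K(R,\varphi)$. ‖

**Example 2.** In Example 1 the cover $M=\{1\}$ is tight, with $\alpha_0^M=1$, and (4) is $\bar x_1+\bar x_2+x_4\ge1$. For $S=\{2\}$, condition (7) reads $0<1$. The inequality $5\bar x_1+5\bar x_2+4\bar x_3+2x_4\ge5$ therefore c-dominates (4), and does so strictly because $2<5$.

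For $S=\{3\}$ the disjointness assumption fails, but (5) still applies. The only point to test is $(1,1,0,0,0)$, where (5) would require $6<1$. So this enlargement does not c-dominate (4). ‖
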